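# A Short Proof of the Error Bound for CUR Approximation with Cross Oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross algorithms build a rank-$r$ approximation of a matrix from $r$ of its columns and $r$ of its rows. Palkar and Babaee stabilized this construction by enlarging the sampled intersection, and they bounded its spectral-norm error by an explicit multiple of the best rank-$r$ error. Their proof, like the shortest related argument, factors the residual through auxiliary oblique projectors and quotes an identity for the norm of a complementary projector. In this work, we prove the same bound, with the same constants, by applying one elementary inequality twice. That inequality is proved in a single displayed line. The argument constructs no auxiliary projector and quotes nothing beyond the singular value decomposition.

## 1. Introduction

The truncated singular value decomposition (SVD) is the benchmark for low-rank approximation, but it needs every entry of the matrix. When entries are expensive, as in the low-rank time integration of nonlinear differential equations, the approximation must come from a small sample. One then wants to know how much accuracy the sampling costs. This paper gives a simpler proof of one such estimate, the main theorem of Palkar and Babaee [1, Theorem 2.4].

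### 1.1. CUR Decompositions

A CUR decomposition has the form $\mathbf A\approx\mathbf C\mathbf Z\mathbf R$, where $\mathbf C$ and $\mathbf R$ consist of columns and rows of $\mathbf A$. The cross approximation takes $\mathbf Z$ to be the inverse of their intersection [2]. It is cheap but can be unstable. The choice $\mathbf Z=\mathbf C^\dagger\mathbf A\mathbf R^\dagger$ is more robust, but it reads the whole matrix [3, 4].

Oversampling lies between these choices. Park and Nakatsukasa [5] analyze the sampling of additional whole rows. The `CUR-CR-OS` scheme of [1] enlarges only the intersection block.

### 1.2. Error Bounds via Oblique Projectors

The analysis in [1] adapts that of Sorensen and Embree [4], as does the recent analysis with an inexact SVD in [6]. It rewrites the two projectors of the scheme in terms of the entries of $\mathbf A$ and introduces two further projectors for each side. It then invokes [4, Lemma 4.1] and the identity

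$$
\|\mathbf I-\boldsymbol\Pi\|=\|\boldsymbol\Pi\|\qquad(\boldsymbol\Pi^2=\boldsymbol\Pi,\ \ \boldsymbol\Pi\neq\mathbf 0,\mathbf I), \tag{1.1}
$$

for which see Kato [7] and Szyld [8].

The closest earlier work is [5, Theorem 3.3 and Corollary 3.4], which contains the one-sided estimate needed for the theorem. Combined with the splitting used in [3, 4], it gives the shortest earlier route that we know. That route still constructs an interpolatory projector from the singular vectors, factors the residual through it, computes its norm, and quotes (1.1) twice.

### 1.3. Contributions

Our starting observation is that the residual of a column approximation vanishes on the selected columns. Its rows are therefore already least-squares residuals with respect to the right singular vectors, and no further projection is needed. The proof has two elements:

1. We bound a sampled least-squares residual directly by its distance from the fitting space (Lemma 2.1).
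2. We apply this bound once along rows and once along columns. The usual splitting then gives the theorem of [1] at full strength (Theorem 2.2).

Neither statement is new. Lemma 2.1 is a form of the standard error bound for empirical interpolation and least-squares recovery; see [9, Lemma 3.2] and [10, §1.3]. The exchange of lengths in its proof is borrowed from a classical proof of (1.1), which can be found in [8]. The contribution is the shorter, self-contained derivation.

The setting and the complete proof are in §2. Two examples, which the proof does not use, follow in §3, and §4 concludes.

## 2. Methodology

### 2.1. Preliminaries

We keep the notation of [1]. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\dagger$ is the Moore–Penrose pseudoinverse. An *indexing matrix* $\mathbf J$ consists of distinct columns of an identity matrix. Thus $\mathbf J^{\mathrm T}\mathbf x$ is obtained by deleting entries of $\mathbf x$.

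Let $\mathbf A\in\mathbb R^{n\times s}$ and $1\le r\le\min(n,s)$. Fix a rank-$r$ truncated SVD $\mathbf U\boldsymbol\Sigma\mathbf Y^{\mathrm T}$ and write

$$
\mathbf A=\mathbf U\boldsymbol\Sigma\mathbf Y^{\mathrm T}+\mathbf E,\qquad\|\mathbf E\|=\sigma_{r+1}, \tag{2.1}
$$

with $\sigma_{r+1}=0$ when $r=\min(n,s)$.

### 2.2. Problem setup

Let the indexing matrices $\mathbf P\in\mathbb R^{n\times r}$ and $\mathbf S\in\mathbb R^{s\times r}$ select $r$ rows and $r$ columns. Let $\overline{\mathbf P}$ and $\overline{\mathbf S}$ select these together with the oversampled indices. Take thin QR factorizations

$$
\mathbf A\mathbf S=\mathbf Q_c\mathbf R_c,\qquad\mathbf A^{\mathrm T}\mathbf P=\mathbf Q_r\mathbf R_r .
$$

The `CUR-CR-OS` approximation is $\mathcal P\mathbf A\mathcal S$, where

$$
\mathcal P=\mathbf Q_c(\overline{\mathbf P}^{\mathrm T}\mathbf Q_c)^\dagger\overline{\mathbf P}^{\mathrm T},\qquad
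\mathcal S=\overline{\mathbf S}(\mathbf Q_r^{\mathrm T}\overline{\mathbf S})^\dagger\mathbf Q_r^{\mathrm T}. \tag{2.2}
$$

The error constants are

$$
\eta_p=\|(\mathbf P^{\mathrm T}\mathbf U)^{-1}\|,\quad
\eta_s=\|(\mathbf Y^{\mathrm T}\mathbf S)^{-1}\|,\quad
\overline\eta_p=\|(\overline{\mathbf P}^{\mathrm T}\mathbf Q_c)^\dagger\|,\quad
\overline\eta_s=\|(\mathbf Q_r^{\mathrm T}\overline{\mathbf S})^\dagger\|. \tag{2.3}
$$

We assume that the four sampled matrices in (2.3) have rank $r$. This is also the setting of [1]. There the first two are inverted, and the last two need rank $r$ for (2.2) to project onto the spans of the selected columns and rows. Without that condition the bound is false (§3.1).

### 2.3. Error analysis

The hypothesis of the following lemma is the system of normal equations for a least-squares fit on the sampled rows.

**Lemma 2.1.** *Let $\mathbf Q$ have $r$ orthonormal columns, let $\mathbf J$ be an indexing matrix such that $\mathbf J^{\mathrm T}\mathbf Q$ has rank $r$, and put $\eta=\|(\mathbf J^{\mathrm T}\mathbf Q)^\dagger\|$. If $(\mathbf J^{\mathrm T}\mathbf Q)^{\mathrm T}\mathbf J^{\mathrm T}\mathbf X=\mathbf 0$, then*

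$$
\|\mathbf X\|\le\eta\,\|\mathbf X+\mathbf Q\mathbf B\|\qquad\text{for every }\mathbf B .
$$

*Proof.* The case $\mathbf X=\mathbf 0$ is trivial, so we may scale to $\|\mathbf X\|=1$. Choose a unit vector $\mathbf v$ for which $\mathbf x=\mathbf X\mathbf v$ is a unit vector. Write $\mathbf Q\mathbf B\mathbf v=t\mathbf y$, where $t\ge0$ and $\mathbf y$ is a unit vector in the range of $\mathbf Q$. Then

$$
\|\mathbf X+\mathbf Q\mathbf B\|\ \ge\ \|\mathbf x+t\mathbf y\|\ =\ \|\mathbf y+t\mathbf x\|\ \ge\ \|\mathbf J^{\mathrm T}\mathbf y+t\,\mathbf J^{\mathrm T}\mathbf x\|\ \ge\ \|\mathbf J^{\mathrm T}\mathbf y\|\ \ge\ 1/\eta . \tag{2.4}
$$

Both sides of the equality have square $1+2t\,\mathbf x^{\mathrm T}\mathbf y+t^2$. The next step deletes entries. The one after it is Pythagoras' theorem, since $\mathbf J^{\mathrm T}\mathbf x\perp\mathbf J^{\mathrm T}\mathbf y$ by hypothesis. The last holds because $1/\eta$ is the smallest singular value of $\mathbf J^{\mathrm T}\mathbf Q$. ∎

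**Theorem 2.2** (Palkar and Babaee [1, Theorem 2.4]). *In the setting of §2.2,*

$$
\|\mathbf A-\mathcal P\mathbf A\mathcal S\|\le
\min\bigl\{\overline\eta_p(\eta_s+\eta_p\overline\eta_s),\ \overline\eta_s(\eta_p+\overline\eta_p\eta_s)\bigr\}\,\sigma_{r+1}. \tag{2.5}
$$

*Proof.* Put $\mathbf M=\overline{\mathbf P}^{\mathrm T}\mathbf Q_c$. Since $\mathbf M^\dagger=(\mathbf M^{\mathrm T}\mathbf M)^{-1}\mathbf M^{\mathrm T}$, the definition (2.2) gives

$$
\mathcal P\mathbf Q_c=\mathbf Q_c,\qquad
\mathbf M^{\mathrm T}\overline{\mathbf P}^{\mathrm T}(\mathbf I-\mathcal P)=\mathbf 0,\qquad
\|\mathcal P\|\le\overline\eta_p . \tag{2.6}
$$

Two applications of Lemma 2.1 yield

$$
\|(\mathbf I-\mathcal P)\mathbf A\|\ \le\ \eta_s\,\|(\mathbf I-\mathcal P)\mathbf E\|\ \le\ \eta_s\,\overline\eta_p\,\|\mathbf E\|. \tag{2.7}
$$

* For the first, take $\mathbf Q=\mathbf Y$, $\mathbf J=\mathbf S$ and $\mathbf X=((\mathbf I-\mathcal P)\mathbf A)^{\mathrm T}$. We have $\mathbf S^{\mathrm T}\mathbf X=\mathbf 0$ because $\mathcal P$ fixes $\mathbf A\mathbf S=\mathbf Q_c\mathbf R_c$. By (2.1), $((\mathbf I-\mathcal P)\mathbf E)^{\mathrm T}$ has the form $\mathbf X+\mathbf Y\mathbf B$.
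* For the second, take $\mathbf Q=\mathbf Q_c$, $\mathbf J=\overline{\mathbf P}$ and $\mathbf X=(\mathbf I-\mathcal P)\mathbf E$. The hypothesis holds by (2.6), and $\mathbf E=\mathbf X+\mathcal P\mathbf E$ has the form $\mathbf X+\mathbf Q_c\mathbf B$.

Transposing $\mathbf A$ exchanges the roles of $\mathcal P$ and $\mathcal S^{\mathrm T}$ and of the subscripts $p$ and $s$. So (2.7) also gives $\|\mathbf A(\mathbf I-\mathcal S)\|\le\eta_p\overline\eta_s\|\mathbf E\|$. Hence

$$
\|\mathbf A-\mathcal P\mathbf A\mathcal S\|
=\|(\mathbf I-\mathcal P)\mathbf A+\mathcal P\mathbf A(\mathbf I-\mathcal S)\|
\le\overline\eta_p(\eta_s+\eta_p\overline\eta_s)\,\sigma_{r+1}.
$$

The same transposition turns this into the other bound in (2.5). ∎

We close the section with two observations. First, the chain (2.4) takes the place of a proof of (1.1), and it delivers the constants of the theorem directly. The machinery that connects (1.1) to those constants in the earlier arguments is therefore not needed:

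| | Proof in [1] | Route through [5] | This proof |
|---|---|---|---|
| Auxiliary projectors per side | two | one | none |
| Factorization of the residual through them | yes | yes | no |
| Results quoted without proof | (1.1) and [4, Lemma 4.1] | (1.1) | none |

The proof also never inverts $\mathbf R_c$, $\mathbf R_r$ or $\mathbf P^{\mathrm T}\mathbf A\mathbf S$, and it needs no separate case for $\mathcal P=\mathbf I$ or $\mathcal S=\mathbf I$.

Second, the optimality of the SVD enters only through $\|\mathbf E\|=\sigma_{r+1}$. Take any approximation $\mathbf U\boldsymbol\Sigma\mathbf Y^{\mathrm T}$ whose outer factors have $r$ orthonormal columns and satisfy the rank assumption. Then (2.5) holds with $\|\mathbf A-\mathbf U\boldsymbol\Sigma\mathbf Y^{\mathrm T}\|$ in place of $\sigma_{r+1}$. In time integration one may use the solution from the previous step, and all four constants are then computable. Analogous extensions for other CUR schemes appear in [4, 5, 6].

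## 3. Demonstration Cases

### 3.1. Necessity of the Rank Assumption

Let $\mathbf A=\begin{pmatrix}0&1\\1&1\end{pmatrix}$ and $r=1$, and select the first row and column with no oversampling. The leading singular vectors are proportional to $(2,\,1+\sqrt5)^{\mathrm T}$, so $\eta_p$ and $\eta_s$ are finite. However, $\overline{\mathbf P}^{\mathrm T}\mathbf Q_c=\mathbf Q_r^{\mathrm T}\overline{\mathbf S}=0$. Thus $\mathcal P=\mathcal S=\mathbf 0$ and $\overline\eta_p=\overline\eta_s=0$, and (2.5) would say that $\|\mathbf A\|\le0$.

### 3.2. The Lemma as a Limiting Case of the Theorem

Without oversampling, Lemma 2.1 can be recovered from (2.5). Any proof of the theorem therefore establishes at least this case of the lemma.

Let $\mathbf Y$ have $r$ orthonormal columns with $\mathbf Y^{\mathrm T}\mathbf S$ invertible. Let $\mathbf x\ne\mathbf 0$ satisfy $\mathbf S^{\mathrm T}\mathbf x=\mathbf 0$, and put $\mathbf d=\mathbf x-\mathbf Y\mathbf Y^{\mathrm T}\mathbf x$. Choose an orthogonal matrix $[\mathbf U\ \mathbf u]$ of order $r+1$ in which the last entry of $\mathbf u$ is $\delta\in(0,1)$, and set

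$$
\mathbf A=\lambda\mathbf U\mathbf Y^{\mathrm T}+\mathbf u\mathbf d^{\mathrm T},\qquad\lambda>\|\mathbf d\|.
$$

Let $\mathbf P$ select the first $r$ rows, and take $\overline{\mathbf P}=\mathbf I$ and $\overline{\mathbf S}=\mathbf S$. Then $\sigma_{r+1}=\|\mathbf d\|$ and $\overline\eta_p=1$. Also $\eta_p=1/\delta$, because $\mathbf P^{\mathrm T}\mathbf U\mathbf U^{\mathrm T}\mathbf P=\mathbf I-\mathbf P^{\mathrm T}\mathbf u\mathbf u^{\mathrm T}\mathbf P$ has smallest eigenvalue $\delta^2$.

As $\lambda\to\infty$, the span of the selected rows tends to the range of $\mathbf Y$. So the rank assumption holds for large $\lambda$, and

$$
\overline\eta_s\to\eta_s,\qquad
\mathcal S\to\mathbf S(\mathbf Y^{\mathrm T}\mathbf S)^{-1}\mathbf Y^{\mathrm T},\qquad
\mathbf d^{\mathrm T}(\mathbf I-\mathcal S)\to\mathbf x^{\mathrm T}.
$$

Since $\overline{\mathbf S}=\mathbf S$ and $\mathcal P$ fixes $\mathbf A\mathbf S$, the error matrix is $\mathbf A(\mathbf I-\mathcal S)$. Its first $r$ rows vanish, and multiplying by $\mathbf u^{\mathrm T}$ shows that its last row is $\delta^{-1}\mathbf d^{\mathrm T}(\mathbf I-\mathcal S)$. In the limit, the first bound in (2.5), multiplied by $\delta$, reads

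$$
\|\mathbf x\|\le(1+\delta)\,\eta_s\,\|\mathbf d\| .
$$

Letting $\delta\to0$ gives $\|\mathbf x\|\le\eta_s\|\mathbf x+\mathbf Y\mathbf b\|$ for every $\mathbf b$. Applied to $\mathbf x=\mathbf X\mathbf v$, this is Lemma 2.1 with $\mathbf Q=\mathbf Y$ and $\mathbf J=\mathbf S$.

## 4. Conclusions

We gave a self-contained proof of the error bound of Palkar and Babaee for CUR approximation with cross oversampling. All four constants come from the same inequality for sampled least-squares residuals. Applying it to the singular vectors gives $\eta_p$ and $\eta_s$, and applying it to the selected columns and rows gives $\overline\eta_p$ and $\overline\eta_s$. The theorem then follows from the triangle inequality.
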